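\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\Pmatrix}[1]{\begin{pmatrix}#1\end{pmatrix}}
\newcommand{\tr}{^\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}[1]{\mathbf{diag}\left[#1\right]}
\newcommand{\bdiag}[1]{\mathbf{bdiag}\left[#1\right]}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Claim}{Claim}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}

\title{Higher-Order Uncoupled Dynamics and the Cost of Learning Two Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order uncoupled dynamics can locally learn any regular completely mixed-strategy Nash Equilibrium (NE), but some pairs of games cannot be learned by the same dynamics. We ask which games can be learned together, and at what cost. We show that finitely many games with a common NE can be learned together exactly when a certain path of real block diagonal matrices exists. For a pair of two-player games, and for networks made of disjoint cycles, this criterion reduces to parity conditions. The general case is very different. We construct two $n$-player two-action polymatrix games, differing only in network structure, such that each can be learned with three auxiliary states per player, and the pair can be learned, but only with $2^{\Omega(n)}$ states. We prove that deciding whether two games can be learned together is PSPACE-complete. Finally, we give five games that can be learned together, but only at a doubly exponentially slow rate, however many states are used. The lower bounds hold for all smooth payoff-based dynamics that are stationary at NE. The upper bounds use higher-order replicator dynamics.
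\end{abstract}

\section{Introduction}

Learning dynamics are uncoupled if no player uses the utility functions of the others. Reference \cite{HM} shows that such dynamics can fail to reach a mixed-strategy Nash Equilibrium (NE) when the state of each player is just its strategy. Reference \cite{SA} removes this obstacle in the same example with higher-order dynamics, in which players carry auxiliary states. References \cite{TS23,TS25} relate higher-order learning to decentralized control and prove that every regular completely mixed-strategy NE is locally exponentially stable under some higher-order dynamics. These dynamics are payoff-based, so the same rule can be run in any game.

The rule is, however, designed for one game. Reference \cite[Theorem 6.1]{TS25} considers two four-player games with the same utility matrices and the same NE, one played on a cycle and one in pairs. If the number of actions is even, the two closed-loop Jacobians have determinants of opposite signs, and so no dynamics learn both games. This suggests the question of the present paper:
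\begin{quote}
\emph{If the players may be placed in either of two known networks, when can one rule learn the NE in both, and how many auxiliary states does it need?}
\end{quote}

Existing results on families of games concern particular rules or classes. Reference \cite{TS23} shows that each higher-order gradient play rule fails on some rescaled anti-coordination game. References \cite{AGS1,AGS2} study higher-order replicator dynamics with a stable scalar payoff filter. They show that strict passivity of the filter is sufficient, and passivity is necessary, for local stability in all contractive games. Reference \cite{BPP} studies a different computational issue, the cost of evaluating dynamics that converge to NE globally.

Control theory suggests that two games should be easy. Simultaneous stabilization of two plants by a centralized controller reduces to a parity test \cite{YBL,VV}. Under a connectivity condition, so does stabilization of one plant by a stable decentralized controller \cite{UOO}. The classical difficulties begin with three plants, where conditions on the real axis no longer suffice \cite{BGMR}. The hardness results for static output feedback \cite{BT,ACNT,Lof,Liu} restrict the order of the controller, whereas higher-order learning places no limit on the order.

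We find that parity gives the full answer for networks of the type used in \cite{TS25}, but that two games on general networks can force the learning rule to encode an exponentially long computation. No restriction such as internal stability or passivity is imposed on the rule. The difficulty comes entirely from the presence of the second game.

Several ingredients of the proofs are borrowed. The view of stabilization as avoidance, and the use of omitted values of analytic functions, follow \cite{BGMR}. Stabilization through widely separated time scales goes back to \cite{FF}, and writing a sum over paths as a determinant to \cite{Val}. The source of hardness is the reconfiguration problem of \cite{GKMP}, a discrete relative of motion planning \cite{Reif,Canny}. The main new step is a pair of determinants, each affine in every variable, that encodes a whole formula and also confines the gains of all players to a bounded region.

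The paper makes the following contributions:
\begin{itemize}
\item Characterizing the finite families of games with a common NE that one rule can learn, and showing that higher-order replicator dynamics learn every such family (Theorem~\ref{thm:bridge}).
\item Solving the criterion explicitly for a pair of two-player games and for networks made of disjoint cycles (Propositions~\ref{prop:two} and~\ref{prop:cycles}).
\item Constructing two games that need three auxiliary states per player separately and exponentially many together (Theorem~\ref{thm:memory}).
\item Proving that simultaneous learnability is PSPACE-complete, already for two games (Theorem~\ref{thm:pspace}).
\item Proving a doubly exponential lower bound on the convergence time for five games, valid for dynamics of every order (Theorem~\ref{thm:rate}).
\end{itemize}

\section{Preliminaries}

\subsection{Finite games with a common mixed-strategy NE}

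There are $n$ players. Player $i$ has $k_i\ge2$ actions, a mixed strategy $x_i$ in the simplex $\Delta(k_i)$, and utility $R_i(x)=x_i\tr P_i(x_{-i})$, where $P_i$ is the \textbf{payoff vector}. In a polymatrix game, $P_i(x_{-i})=\sum_{j\ne i}M_{ij}x_j$.

Set $d_i=k_i-1$, and let the columns of $N_i\in\R^{k_i\times d_i}$ be an orthonormal basis of $\one^\perp$. An interior profile $x^*$ is an NE exactly when every \textbf{reduced payoff vector} $q_i=N_i\tr P_i(x_{-i})$ vanishes at $x^*$. Write $x_i=x_i^*+N_iw_i$, and let $\mathcal M$ be the Jacobian of $w\mapsto q$ at $0$. The NE is \textbf{regular} if $\mathcal M$ is non-singular.

Throughout, a \textbf{family} is a finite list of games $\Gamma_\gamma$ with the same players and actions and a common regular completely mixed-strategy NE $x^*$. Define
\begin{equation}\label{eq:A}
B_i=N_i\tr\left(\diag{x_i^*}-x_i^*(x_i^*)\tr\right)N_i,\qquad
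\mathcal B=\bdiag{B_1,\dots,B_n},\qquad A^\gamma=\mathcal M^\gamma\mathcal B .
\end{equation}
Each $B_i$ is positive definite. In the coordinates $\hat w=\mathcal B^{-1}w$, the linearization of $\Gamma_\gamma$ is $q=A^\gamma\hat w$.

\subsection{Payoff-based higher-order dynamics}

We consider dynamics of the form
\begin{equation}\label{eq:general}
\dot x_i=f_i(x_i,z_i,q_i),\qquad \dot z_i=g_i(x_i,z_i,q_i),
\end{equation}
where $\one\tr f_i=0$ and the auxiliary state $z_i$ has any finite dimension. The \textbf{order} of player $i$ is $d_i+\dim z_i$, and the order of the dynamics is the sum over players.

\begin{Assumption}\label{as:stationary}
For each $i$ there is a continuously differentiable map $z_i^*(\cdot)$ such that $f_i$ and $g_i$ vanish at $(x_i,z_i^*(x_i),0)$ for all $x_i\in\Delta(k_i)$ near $x_i^*$. The functions $f_i$ and $g_i$ are continuously differentiable near these points.
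\end{Assumption}

This says that completely mixed-strategy NE near $x^*$ are rest points, in whatever game they arise. It is the counterpart of \cite[Assumption 6.2]{TS25}, and it is in force throughout.

\begin{Definition}
Dynamics \eqref{eq:general} \textbf{learn} a family if the rest point $(x^*,z^*(x^*))$ is locally exponentially stable in every game of the family. The family is \textbf{learnable} if such dynamics exist.
\end{Definition}

As in \cite[Theorem 6.1]{TS25}, the rest point is the same in all games, so the initial condition does not tell the players which game they are in. In the families of Sections~\ref{sec:cycles}, \ref{sec:two}, and~\ref{sec:rate}, the full payoff vector is an affine function of $q_i$ that does not depend on the game. The negative results there therefore also cover dynamics that read the full payoff vector.

Our positive results use the \textbf{higher-order replicator dynamics} of \cite{TS25}:
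\begin{equation}\label{eq:RD}
\begin{aligned}
\dot x_i&=\left(\diag{x_i}-x_ix_i\tr\right)N_i\big(q_i+G_i\xi_i+H_i(q_i-v_i)\big),\\
\dot v_i&=q_i-v_i,\qquad \dot\xi_i=E_i\xi_i+F_i(q_i-v_i).
\end{aligned}
\end{equation}
These satisfy Assumption~\ref{as:stationary} with $z_i=(v_i,\xi_i)$ and $z_i^*=0$. They are \textbf{internally stable} if every $E_i$ is a stability matrix. In that case they inherit the asymptotic best-response property of replicator dynamics started in the interior \cite[Proposition 7.1]{TS25}.

\section{A criterion for simultaneous learnability}

\subsection{Bridges}

\begin{Definition}
A \textbf{bridge} for a family is a pair of continuous real matrix functions
\[
U(\tau)=\bdiag{U_1(\tau),\dots,U_n(\tau)},\qquad V(\tau)=\bdiag{V_1(\tau),\dots,V_n(\tau)},\qquad \tau\in[0,1],
\]
with blocks of size $d_i\times d_i$, such that $U(0)=0$, $V(0)=I$, $V(1)=0$, and
\begin{equation}\label{eq:avoid}
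\det\big(U(\tau)-A^\gamma V(\tau)\big)\ne0\quad\text{for all }\tau\text{ and }\gamma.
\end{equation}
A bridge is \textbf{positive} if $U(\tau)$ is always diagonal with non-negative entries. It is a \textbf{staircase} if it consists of finitely many line segments, called steps, each of which changes a single column of $\binom UV$. A step belongs to the player who owns that column.
\end{Definition}

One may think of $V_iU_i^{-1}$ as the gain of player $i$ from payoffs to strategies. A bridge takes all gains from infinity to zero, and they may change sign or become infinite on the way.

The condition $V(0)=I$ is only a normalization. The other conditions make $V(0)$ invertible, and $U$ and $V$ can be multiplied on the right by its inverse. Consequently, the existence of a bridge is unaffected if all $A^\gamma$ are multiplied on the left and on the right by fixed invertible block diagonal matrices.

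\begin{Theorem}\label{thm:bridge}
For any family, the following are equivalent:
\begin{itemize}
\item[a.] The family is learnable.
\item[b.] The family has a bridge.
\item[c.] The family is learned by some higher-order replicator dynamics \eqref{eq:RD}.
\end{itemize}
Moreover, a staircase bridge in which $\nu_i$ steps belong to player $i$ yields dynamics \eqref{eq:RD} in which player $i$ has at most $d_i+\nu_i$ auxiliary states. If this bridge is positive, the dynamics are internally stable.
\end{Theorem}

Clearly (c) implies (a). The next two subsections prove the other implications.

\subsection{From dynamics to a bridge}

Linearize \eqref{eq:general} at the rest point, with state $\zeta_i=(\hat w_i,z_i-z_i^*(x_i^*))$:
\[
\dot\zeta_i=J_i\zeta_i+L_iq_i,\qquad \hat w_i=C_i\zeta_i,\qquad T_i(s)=C_i(sI-J_i)^{-1}L_i .
\]
Let $J,L,C,T$ be the corresponding block diagonal matrices. The closed-loop Jacobian in $\Gamma_\gamma$ is $J+LA^\gamma C$, and
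\begin{equation}\label{eq:char}
\det(sI-J-LA^\gamma C)=\det(sI-J)\det\big(I-A^\gamma T(s)\big).
\end{equation}

\begin{Claim}\label{cl:necessity}
If the dynamics learn the family, then there is a bridge such that $V_i(\tau)=T_i\big(\frac{\tau}{1-\tau}\big)U_i(\tau)$ for every $i$ and all but finitely many $\tau$.
\end{Claim}

\begin{proof}
Each $J+LA^\gamma C$ is a stability matrix, so
\[
S^\gamma(\tau)=\tau I-(1-\tau)(J+LA^\gamma C)
\]
is non-singular on $[0,1]$. The matrix $\Pmatrix{\tau I-(1-\tau)J_i&\ -(1-\tau)L_i}$ has full row rank, since a left null vector, padded with zeros, would annihilate $S^\gamma(\tau)$. Its kernel thus has dimension $d_i$ and varies continuously over an interval, so it has a continuous basis $\binom{Z_i(\tau)}{U_i(\tau)}$. Set $V_i=C_iZ_i$. The kernel equation gives $V_i=T_i(s)U_i$ whenever $s=\tau/(1-\tau)$ is finite and is not an eigenvalue of $J_i$.

At $\tau=1$ we have $Z_i=0$, so $V_i(1)=0$. Differentiating the identities in Assumption~\ref{as:stationary} with respect to $x_i$ gives $\dim\ker J_i\ge d_i$. Hence the kernel at $\tau=0$ equals $\ker J_i\times\{0\}$, and $U_i(0)=0$.

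Finally, $S^\gamma Z=(1-\tau)L(U-A^\gamma V)$. If $(U-A^\gamma V)c=0$, then $Zc=0$, hence $Uc=A^\gamma CZc=0$, and hence $c=0$. This proves \eqref{eq:avoid}. Normalizing $V(0)$ preserves the relation $V_i=T_iU_i$.
\end{proof}

\subsection{From a bridge to higher-order replicator dynamics}

Condition \eqref{eq:avoid} is open. Any bridge can therefore be replaced by a staircase, by sampling it finely and changing the columns one at a time between samples. Let $(U^j,V^j)$, $j=0,\dots,\nu$, be the vertices of a staircase bridge.

We give each step its own time scale. For large $\Lambda$, let $\lambda_0=\Lambda^{-1}$, let $\lambda_j=\Lambda^j$ for $j\ge1$, and let $\theta_j(s)=s/(s+\lambda_j)$. Define
\[
\hat U(s)=\Xi\,\theta_0(s)+\sum_{j=1}^\nu(U^j-U^{j-1})\theta_j(s),\qquad
\hat V(s)=I+\sum_{j=1}^\nu(V^j-V^{j-1})\theta_j(s),
\]
where $\Xi=\Lambda^{-1}\big(I-\sum_{j=1}^\nu\Lambda^{-j}(U^j-U^{j-1})\big)$. Then
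\begin{equation}\label{eq:ends}
\hat U(0)=0,\qquad \hat U'(0)=I,\qquad \hat V(0)=I,\qquad \hat V(\infty)=0 .
\end{equation}

\begin{Claim}\label{cl:unit}
For large $\Lambda$, every $\hat U(s)-A^\gamma\hat V(s)$ is non-singular on $\re s\ge0$ and at $s=\infty$. If the bridge is positive, then $\hat U(s)$ is also non-singular for $\re s\ge0$, $s\ne0$.
\end{Claim}

\begin{proof}
On the closed right half-plane,
\[
|\theta_j|\le\min(1,|s|/\lambda_j),\qquad |1-\theta_j|\le\lambda_j/|s|,\qquad 0\le\re\theta_j\le1 .
\]
Given $s$, choose $j\in\{1,\dots,\nu\}$ nearest to $\log_\Lambda|s|$. Then $|1-\theta_l|\le\Lambda^{-1/2}$ for $1\le l<j$, and $|\theta_l|\le\Lambda^{-1/2}$ for $l>j$. Uniformly in $s$,
\[
(\hat U,\hat V)=(1-\theta_j)(U^{j-1},V^{j-1})+\theta_j(U^j,V^j)+O(\Lambda^{-1/2}).
\]
A determinant is affine in each column. With $\delta_j=\det(U^j-A^\gamma V^j)$, we obtain
\[
\det(\hat U-A^\gamma\hat V)=(1-\theta_j)\delta_{j-1}+\theta_j\delta_j+O(\Lambda^{-1/2}).
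\]
By \eqref{eq:avoid}, the real numbers $\delta_0,\dots,\delta_\nu$ have the same sign. The real part of the main term therefore has absolute value at least $\min_l|\delta_l|>0$. This proves the first statement.

For a positive bridge, $\hat U$ is diagonal, and summation by parts gives
\[
\hat U=\Xi\,\theta_0+\sum_{j=1}^{\nu-1}U^j\,\frac{\lambda_{j+1}-\lambda_j}{s+\lambda_j+\lambda_{j+1}+\lambda_j\lambda_{j+1}/s}+U^\nu\theta_\nu .
\]
For $\re s\ge0$ and $s\ne0$, the diagonal entries of every term have non-negative real part. Those of the first term have positive real part when $\Lambda$ is large.
\end{proof}

Fix such a $\Lambda$, and set
\[
T_i=\hat V_i\hat U_i^{-1},\qquad K_i(s)=(s+1)\big(T_i(s)-I/s\big).
\]
By \eqref{eq:ends} and Claim~\ref{cl:unit}, $\hat U_i(\infty)$ is invertible, $T_i$ is strictly proper, and $T_i-I/s$ is analytic at $0$. Thus $K_i$ is proper and has no pole at $0$. Let $(E_i,F_i,G_i,H_i)$ be a minimal realization of $K_i$.

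The linearization of the first line of \eqref{eq:RD} is $\dot{\hat w}_i=q_i+G_i\xi_i+H_i(q_i-v_i)$. So player $i$ has transfer matrix $I/s+K_i/(s+1)=T_i$, and
\[
\det(sI-J_i)=s^{d_i}(s+1)^{d_i}\det(sI-E_i).
\]
By \eqref{eq:char}, the closed-loop characteristic polynomial is
\begin{equation}\label{eq:factor}
\det(\hat U-A^\gamma\hat V)\prod_i\frac{\det(sI-J_i)}{\det\hat U_i(s)} .
\end{equation}
In each fraction, numerator and denominator vanish to order exactly $d_i$ at $0$. At any other point of the closed right half-plane, $\binom{\hat U_i}{\hat V_i}$ has full column rank by Claim~\ref{cl:unit}, and $T_i$ and $K_i$ have poles of the same McMillan degree. Numerator and denominator both vanish to that order (Appendix~\ref{app:linear}). Hence \eqref{eq:factor} has no zero with $\re s\ge0$, and the dynamics learn the family. If the bridge is positive, $K_i$ has no pole with $\re s\ge0$, so $E_i$ is a stability matrix.

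It remains to count states. Each step has rank one, so $\binom{\hat U_i}{\hat V_i}$, and hence $T_i$, has McMillan degree at most $d_i+\nu_i$. Removing the pole at $0$ lowers the degree by $d_i$. Multiplying a strictly proper matrix by $s+1$ does not raise it. Thus $\dim\xi_i\le\nu_i$, which completes the proof of Theorem~\ref{thm:bridge}.

\section{Two classes in which parity decides}

Comparing the signs of \eqref{eq:avoid} at $\tau=0$ and $\tau=1$ shows that all $\det\mathcal M^\gamma$ in a learnable family have the same sign. This is the obstruction found in \cite{TS25}. We now give two classes in which obstructions of this kind are the only ones.

\subsection{Two games with two players}

\begin{Proposition}\label{prop:two}
A family of two two-player games is learnable if and only if $\det\mathcal M^1\det\mathcal M^2>0$.
\end{Proposition}

\begin{proof}
Only sufficiency remains. Write $A^\gamma=\Pmatrix{0&A^\gamma_{12}\\A^\gamma_{21}&0}$. Regularity makes both blocks square and invertible. With $S_\gamma=A^\gamma_{12}A^\gamma_{21}$, the matrix $S_2S_1^{-1}$ has positive determinant. Take its polar decomposition and halve the rotation angles. This gives $S_2S_1^{-1}=QO^2$, with $Q$ positive definite, $O$ orthogonal, and $O+O\tr$ positive semidefinite.

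Let $U=\tau I$ and $V=(1-\tau)\bdiag{-S_1^{-1}O\tr,\,I}$. The two determinants in \eqref{eq:avoid} are
\[
\det\big(\tau^2I+(1-\tau)^2O\tr\big)\quad\text{and}\quad\det\big(\tau^2I+(1-\tau)^2QO\big).
\]
If $QOc=-\lambda c$ with $\lambda>0$ and $c\ne0$ real, then $c\tr Oc=-\lambda c\tr Q^{-1}c<0$, which is impossible. Likewise $O\tr$ has no negative eigenvalue. Both matrices are invertible, so neither determinant vanishes on $[0,1]$.
\end{proof}

\subsection{Networks made of disjoint cycles}\label{sec:cycles}

Let every player have $\ell$ actions and a fixed utility matrix $M_i$. A permutation $\pi$ without fixed points defines the game $\Gamma_\pi$ with $R_i=x_i\tr M_ix_{\pi(i)}$.

\begin{Proposition}\label{prop:cycles}
Let $\{\Gamma_\pi:\pi\in\Pi\}$ be a family. If $\ell$ is odd, it is learnable. If $\ell$ is even, it is learnable if and only if some set of players meets every cycle of every $\pi\in\Pi$ in an odd number of elements.
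\end{Proposition}

\begin{proof}
Let $d=\ell-1$. Up to fixed invertible block diagonal factors, $A^\pi$ is the Kronecker product of the permutation matrix of $\pi$ with $I_d$. The determinant in \eqref{eq:avoid} then factors over the cycles of $\pi$. The factor of a cycle equals $(-1)^d$ at $\tau=0$ and equals the product of $\det U_i(1)$ over the cycle at $\tau=1$. For odd $d$, the set $\{i:\det U_i(1)<0\}$ therefore has the required property.

Conversely, take $U_i=\tau I$ and $V_i=(1-\tau)O_i$, with commuting orthogonal matrices $O_i$. A cycle of length $c$ contributes $\det(\tau^cI-(1-\tau)^c\prod O_i)$. This never vanishes if $1$ is not an eigenvalue of $\prod O_i$. For odd $d$, take $O_i=-I$ on the given set and $O_i=I$ elsewhere. For even $d$, let every $O_i$ be the same direct sum of plane rotations by one radian.
\end{proof}

\begin{Example}
The networks of \cite[Theorem 6.1]{TS25} are $(1234)$ and $(14)(23)$. For even $\ell$, the first requires a set of odd size and the second a set of even size, which recovers that theorem. For odd $\ell$ the two games are learnable, so the evenness assumed there is necessary. For even $\ell$, any two of the three pairings of four players are learnable together, but all three are not.
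\end{Example}

\section{Learning two games with different network structures}\label{sec:two}

\subsection{Exponential order and computational complexity}

For a non-singular $n\times n$ matrix $A$ with zero diagonal, let $\Gamma(A)$ be the two-action polymatrix game
\[
R_i(x)=\sum_{j\ne i}A_{ij}\,x_i\tr\Pmatrix{1&-1\\-1&1}x_j .
\]
Take $N_i=(1,-1)\tr/\sqrt2$. The uniform profile is a regular NE with $\mathcal M=2A$ and $\mathcal B=I/2$, so the matrix in \eqref{eq:A} is $A$ itself. We say that $\Gamma(A^1)$ and $\Gamma(A^2)$ form a \textbf{rewired pair} if each row of $A^2$ is a rearrangement of the same row of $A^1$. Each player then has the same utility matrices in both games, and only the opponents attached to them change.

\begin{Theorem}\label{thm:memory}
There are a constant $c>0$ and, for infinitely many $n$, a rewired pair of $n$-player games such that:
\begin{itemize}
\item[a.] Each game alone is learned by internally stable dynamics \eqref{eq:RD} with at most three auxiliary states per player.
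\item[b.] The pair is learned by internally stable dynamics \eqref{eq:RD} of order $2^{O(n)}$.
\item[c.] All dynamics \eqref{eq:general} that learn the pair have order at least $2^{cn}$.
\end{itemize}
\end{Theorem}

\begin{Theorem}\label{thm:pspace}
Deciding whether a family of polymatrix games, with rational payoffs and a given rational $x^*$, is learnable is PSPACE-complete. It is PSPACE-hard even to distinguish rewired pairs that are learned by internally stable dynamics \eqref{eq:RD} from rewired pairs that are not learnable.
\end{Theorem}

Both theorems come from one construction. Consider a Boolean formula in conjunctive normal form in which each clause has at most three literals, on distinct variables. Its size $m$ is the number of variables plus the number of clauses. Given two solutions, let $\dist$ be the least number of single-variable flips that lead from one to the other through solutions, with $\dist=\infty$ if there is no such walk. After negating variables, we may assume that the first solution is $\one$. Call the second $\sigma$.

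\begin{Proposition}\label{prop:reduction}
From the formula and its two solutions one can compute, in polynomial time, a rewired pair with $O(m)$ players and rational payoffs such that:
\begin{itemize}
\item[a.] Each game alone is learned by internally stable dynamics \eqref{eq:RD} with at most three auxiliary states per player.
\item[b.] If $\dist<\infty$, the pair is learned by internally stable dynamics \eqref{eq:RD} of order at most $m^{O(1)}(\dist+1)$.
\item[c.] All dynamics \eqref{eq:general} that learn the pair have order at least $\dist$. In particular, there are none if $\dist=\infty$.
\end{itemize}
\end{Proposition}

We build the games in three stages, prove the proposition, and then derive the theorems.

\subsection{From the formula to a polynomial}

Assign a real variable $X_i$ to each Boolean variable. The defect of a positive literal is $1-X_i$, and that of a negative literal is $X_i$. Define
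\[
\psi(X)=16\sum_iX_i^2(1-X_i)^2+128\sum_{\text{clauses}}\ \prod_{\text{literals}}(\text{defect})^2,\qquad \epsilon=\frac1{128m}.
\]

\begin{Claim}\label{cl:psi}
We have $\psi\le1$ on every edge of the unit cube that joins two solutions, and on the segment from $\sigma$ to $(1-\epsilon)\sigma$. If $\psi(X)<2$, then all coordinates of $X$ lie in $(-\frac12,\frac32)$, at most one equals $\frac12$, and every vertex of the cube nearest to $X$ is a solution.
\end{Claim}

\begin{proof}
On such an edge each clause has a literal that is true at both ends. The second sum thus vanishes, and the first is at most $1$. On the segment, $\psi\le128m\epsilon^2\le1$. A coordinate outside $(-\frac12,\frac32)$ contributes at least $9$ to $\psi$, and a coordinate equal to $\frac12$ contributes $1$. A clause violated at a nearest vertex has all defects at least $\frac12$, and so contributes at least $2$.
\end{proof}

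\subsection{From the polynomial to two determinants}

Each game contributes one determinant to \eqref{eq:avoid}, and that determinant is affine in the gain of each player. We must express $\psi$ under this restriction, and we must also stop the gains from escaping through infinity. Both are achieved by one use of the inequality of arithmetic and geometric means, with half of the terms placed in each game.

Put $r=X+\one$ and expand
\[
\psi(r-\one)-\tfrac32=c_0+\sum_{j\ge1}c_j\prod_{l=1}^{e_j}r_{i(j,l)},\qquad 1\le e_j\le6 .
\]
There are $O(m)$ terms, and $\bar c=1+\sum_{j\ge1}|c_j|=O(m)$. Introduce new variables $\omega_j$, $\alpha_{jl}$, $\beta_{jl}$, and $y$. Write $\bar t=(r,\omega,\alpha,\beta)$ and $t=(\bar t,y)\in\R^{n_0}$, so that $n_0=O(m)$. Define two lists of monomials, over all $j$ and $l$:
\[
\mathcal L_1:\quad \omega_j\prod_l\alpha_{jl},\quad \beta_{jl}\,r_{i(j,l)};\qquad\qquad
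\mathcal L_2:\quad \frac1{\omega_j\prod_l\beta_{jl}},\quad\frac1{\alpha_{jl}\,r_{i(j,l)}} .
\]
The product of all monomials in the two lists is identically $1$. With $\eta=1/(14000\,\bar c)$ and $\kappa=9/\eta^2$, set
\[
\Phi_1(\bar t)=c_0+\sum_{j\ge1}c_j\omega_j+\kappa\sum_{\mu\in\mathcal L_1}(\mu-1),\qquad
\Phi_2(\bar t)=\kappa\sum_{\mu\in\mathcal L_2}(\mu-1).
\]
Let $\Omega$ be the set of positive vectors $\bar t$ such that $\frac12\le r_i\le\frac52$ for all $i$ and $|\log\mu|\le\eta$ for all $\mu$ in both lists. These conditions bound $\alpha$, $\beta$, and $\omega$ above and away from zero, so $\Omega$ is compact. Define the bounded open set
\[
\mathcal R=\{t:\ \bar t\in\operatorname{int}\Omega,\ \ \Phi_1(\bar t)<y<-\Phi_2(\bar t)\}
\]
and the two functions
\[
D_1(t)=y-\Phi_1(\bar t),\qquad D_2(t)=\big(-y-\Phi_2(\bar t)\big)\det\diag{\bar t}.
\]

\begin{Claim}\label{cl:trap}
On $\mathcal R$ we have $\psi(r-\one)\le\frac74$. On the boundary of $\mathcal R$ we have $D_1D_2=0$.
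\end{Claim}

\begin{proof}
Let $t$ lie in the closure of $\mathcal R$, so that $\bar t\in\Omega$ and $\Phi_1+\Phi_2\le0$. Since $\sum_\mu\log\mu=0$,
\[
\Phi_1+\Phi_2=c_0+\sum_{j\ge1}c_j\omega_j+\kappa\mathcal E,\qquad \mathcal E=\sum_\mu(\mu-1-\log\mu),
\]
and every term of $\mathcal E$ is non-negative. The ratio
\[
\frac{\omega_j}{\prod_lr_{i(j,l)}}=\Big(\omega_j\prod_l\alpha_{jl}\Big)\prod_l\frac1{\alpha_{jl}\,r_{i(j,l)}}
\]
is a product of at most seven listed monomials. Hence
\[
\Big|\omega_j-\prod_lr_{i(j,l)}\Big|\le(5/2)^6(e^{7\eta}-1)\le3500\eta=\frac1{4\bar c}.
\]
It follows that $\psi(r-\one)+\kappa\mathcal E\le\frac74$, which gives the first statement.

By Claim~\ref{cl:psi}, every $r_i$ lies strictly between $\frac12$ and $\frac52$. If $|\log\mu|=\eta$ for some $\mu$, then $\kappa\mathcal E\ge\kappa\eta^2/3=3$, which is impossible. So $\bar t\in\operatorname{int}\Omega$. At a boundary point of $\mathcal R$, one of the two inequalities on $y$ must therefore be an equality.
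\end{proof}

\begin{Claim}\label{cl:det}
One can compute in polynomial time rational $n_0\times n_0$ matrices $\mathsf P_\gamma,\mathsf Q_\gamma$ such that $D_\gamma(t)=\det(\mathsf P_\gamma+\mathsf Q_\gamma\diag t)$ for $\gamma=1,2$.
\end{Claim}

\begin{proof}
Form an acyclic graph on the coordinates of $\bar t$, with edges
\[
\omega_j\to\alpha_{j1}\to\dots\to\alpha_{je_j}\qquad\text{and}\qquad\beta_{jl}\to r_{i(j,l)} .
\]
Let $W_1$ be its adjacency matrix, with columns indexed by tails. Let the vector $a_1$ equal $1$ at every $\omega_j$ and $\beta_{jl}$. Let the vector $b_1$ equal $c_j$ at $\omega_j$, and $\kappa$ at every $\alpha_{je_j}$ and $r_i$. All other entries are zero. Define $W_2,a_2,b_2$ in the same way, but with $\alpha$ and $\beta$ exchanged and with $c_j$ replaced by $0$.

Put $\Sigma=\diag{\bar t}$. Expanding the inverses as finite sums over paths gives
\[
\Phi_1=c'+b_1\tr\Sigma(I-W_1\Sigma)^{-1}a_1,\qquad \Phi_2=c''+b_2\tr(\Sigma-W_2)^{-1}a_2,
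\]
where $c'=c_0-\kappa|\mathcal L_1|$ and $c''=-\kappa|\mathcal L_2|$. By acyclicity, $\det(I-W_1\Sigma)=1$ and $\det(\Sigma-W_2)=\det\Sigma$. Taking Schur complements,
\[
D_1=\det\Pmatrix{I-W_1\Sigma&-a_1\\-b_1\tr\Sigma&y-c'},\qquad
D_2=\det\Pmatrix{\Sigma-W_2&-a_2\\-b_2\tr&-y-c''}.
\]
In both matrices, the $k$th column is an affine function of $t_k$ alone.
\end{proof}

For $X$ in the unit cube, define $\bar t(X)$ by
\[
r=X+\one,\qquad \alpha_{jl}=\beta_{jl}=1/r_{i(j,l)},\qquad \omega_j=\prod_lr_{i(j,l)} .
\]
All listed monomials equal $1$ at this point, so
\begin{equation}\label{eq:lift}
\Phi_1(\bar t(X))=\psi(X)-\tfrac32,\qquad\Phi_2(\bar t(X))=0 .
\end{equation}
Set
\[
t^0=\big(\bar t(\one),-\tfrac14\big),\qquad t^1=\big(\bar t((1-\epsilon)\sigma),-\tfrac18\big).
\]
Both points lie in $\mathcal R$. Over the unit cube, $X=\one$ maximizes every $r_i$ and $\omega_j$ and minimizes every $\alpha_{jl}$ and $\beta_{jl}$. All coordinates of $(1-\epsilon)\sigma$ are less than $1$. Thus $t^0$ and $t^1$ differ in every coordinate, and every $t=(\bar t(X),y)$ with $y\ge-\frac14$ satisfies
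\begin{equation}\label{eq:side}
\frac{t_k-t_k^0}{t_k^1-t_k^0}\ge0\quad\text{for all }k .
\end{equation}

\subsection{From the determinants to two games}

Define the non-singular rational matrices
\begin{equation}\label{eq:Y}
Y_\gamma=-\big(\mathsf P_\gamma+\mathsf Q_\gamma\diag{t^1}\big)^{-1}\big(\mathsf P_\gamma+\mathsf Q_\gamma\diag{t^0}\big),\qquad
\tilde A^\gamma=\Pmatrix{0&Y_\gamma\\I&0}.
\end{equation}
Let $\bar U,\bar V$ be diagonal with $\bar U+\bar V$ invertible. Multiplying $\bar U-Y_\gamma\bar V$ on the left by $\mathsf P_\gamma+\mathsf Q_\gamma\diag{t^1}$ shows that
\begin{equation}\label{eq:change}
\det(\bar U-Y_\gamma\bar V)=\det(\bar U+\bar V)\,\frac{D_\gamma(t)}{D_\gamma(t^1)},\qquad\text{where}\quad
t_k=\frac{t_k^1\bar U_k+t_k^0\bar V_k}{\bar U_k+\bar V_k}.
\end{equation}
The two games are $\Gamma(A^1)$ and $\Gamma(A^2)$, with $n=4n_0$ players and
\[
A^1=\Pmatrix{\tilde A^1&\tilde A^2\\0&A_{\mathrm{MP}}},\qquad
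A^2=\Pmatrix{\tilde A^2&\tilde A^1\\0&A_{\mathrm{MP}}},\qquad
A_{\mathrm{MP}}=\Pmatrix{0&I\\-I&0}.
\]
These matrices are non-singular, have zero diagonal, and define a rewired pair. The last $2n_0$ players play matching pennies among themselves. They serve as opponents for the utility matrices that a given network does not use.

Split a diagonal matrix as $U=\bdiag{U',U'',U'''}$, with sizes $n_0$, $n_0$, and $2n_0$, and split $V$ likewise. Since diagonal matrices commute,
\begin{equation}\label{eq:product}
\det(U-A^\gamma V)=\det(U'U''-Y_\gamma V'V'')\,\det(U'''-A_{\mathrm{MP}}V''').
\end{equation}

\subsection{Proof of Proposition~\ref{prop:reduction}}\label{sec:proofprop}

We first turn paths in the variables $t$ into bridges. Suppose that a path from $t^0$ to $t^1$ changes one coordinate at a time, satisfies \eqref{eq:side}, and avoids $D_\gamma=0$ for each game under consideration. Start from $U=0$ and $V=I$, and make the following changes one player at a time:
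\begin{enumerate}
\item Raise the diagonal entries of $U''$ and $U'''$ to $1$.
\item Follow the path, with $U'_k$ equal to the ratio in \eqref{eq:side} and $V'_k=1-U'_k$.
\item Lower the diagonal entries of $V''$ and $V'''$ to $0$.
\end{enumerate}
The first factor of \eqref{eq:product} is constant in stages 1 and 3, and it is non-zero in stage 2 by \eqref{eq:change}. The second factor is a product of terms $U_iU_j+V_iV_j\ge1$. We obtain a positive staircase bridge. Player $k\le n_0$ has one step for each move of $t_k$, and every other player has two steps.

\medskip\noindent\emph{Part (a).} For the first game, raise $y$ to a large value, move each other coordinate directly to its final value, and lower $y$ to $-\frac18$. Then $D_1>0$ throughout.

For the second game, first move the coordinates of $\bar t$ that must increase, then those that must decrease, and finally $y$. The vector $\bar t$ always dominates either its initial or its final value. Since $\Phi_2$ is non-increasing in each coordinate and vanishes at both ends, $\Phi_2\le0$ and $D_2>0$ throughout.

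In both cases no player has more than two steps, and Theorem~\ref{thm:bridge} applies.

\medskip\noindent\emph{Part (b).} Let $X$ follow a shortest walk from $\one$ to $\sigma$, and then the segment to $(1-\epsilon)\sigma$. By Claim~\ref{cl:psi} and \eqref{eq:lift}, the curve $(\bar t(X),-\frac14)$ satisfies $y-\Phi_1\ge\frac14$ and $-y-\Phi_2=\frac14$.

All coordinates of $\bar t(X)$ lie in $[\frac12,64]$. On this box the derivatives of $\Phi_1$ and $\Phi_2$ are bounded by a polynomial in $m$, and so is the length of the image of each edge or segment. Sample $m^{O(1)}$ points on each image, and change one coordinate at a time between samples. This keeps $D_1$ and $D_2$ positive and preserves \eqref{eq:side}. Finish by moving $y$ to $-\frac18$. The resulting bridge has $m^{O(1)}(\dist+1)$ steps, and Theorem~\ref{thm:bridge} applies.

\medskip\noindent\emph{Part (c).} Suppose that dynamics \eqref{eq:general} learn the pair, and take the bridge of Claim~\ref{cl:necessity}. Put $\bar U=U'U''$ and $\bar V=V'V''$. By \eqref{eq:product}, $\bar U-Y_\gamma\bar V$ is non-singular for both games. In particular, $(\bar U_k,\bar V_k)\ne(0,0)$. Since $t_k^0\ne t_k^1$, formula \eqref{eq:change} defines a continuous path $t_k(\tau)$ in the projective line $\R\cup\{\infty\}$, and $t(0)=t^0$, $t(1)=t^1$.

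This path never leaves $\mathcal R$. Indeed, $\mathcal R$ is bounded, so at a first exit time $t$ would be a finite boundary point. There $D_1D_2=0$ by Claim~\ref{cl:trap}, contradicting \eqref{eq:change}. Hence $X(\tau)=r(\tau)-\one$ runs from $\one$ to $(1-\epsilon)\sigma$ with
\begin{equation}\label{eq:low}
\psi(X(\tau))\le\tfrac74 .
\end{equation}

Let $r_i$ be the $k$th coordinate of $t$. By Claim~\ref{cl:necessity} and continuity, $r_i(\tau)=\hat r_i\big(\frac\tau{1-\tau}\big)$, where
\begin{equation}\label{eq:rhat}
\hat r_i(s)=\frac{t_k^1+t_k^0\,T_k(s)T_{k+n_0}(s)}{1+T_k(s)T_{k+n_0}(s)} .
\end{equation}
This rational function is not constant, and its degree is at most the sum of the orders of players $k$ and $k+n_0$. That sum therefore bounds the number of times $\tau$ at which $X_i(\tau)=\frac12$. Different $i$ involve different players, so the total number of such times is at most the order of the dynamics.

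By \eqref{eq:low} and Claim~\ref{cl:psi}, the vertex nearest to $X(\tau)$ is always a solution. It changes only at these times, and in at most one coordinate each time. It thus performs a walk through solutions from $\one$ to $\sigma$, whose length is at most the order of the dynamics. \qed

\subsection{Proof of Theorem~\ref{thm:memory}}\label{sec:counter}

We need a formula whose distance is exponential in its size. Nested counters of the following kind are standard; compare \cite{GKMP}. There are $h$ levels. Level $k$ has four Boolean variables, and three clauses impose $X_{k1}\ge X_{k2}\ge X_{k3}\ge X_{k4}$. The \emph{position} of a level is its number of ones. For $k\ge2$, add the clauses
\[
X_{k1}\vee\neg X_{k-1,1},\qquad \neg X_{k4}\vee\neg X_{k-1,1},\qquad \neg X_{k2}\vee X_{k3}\vee X_{k-1,4}.
\]
Thus positions $0$ and $4$ at level $k$ force position $0$ at level $k-1$, position $2$ forces position $4$, and positions $1$ and $3$ force nothing. In the first solution all levels are at $0$. In the second, level $h$ is at $4$ and the others are at $0$.

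Call a passage from $0$ to $4$, or from $4$ to $0$, a \emph{sweep}. To sweep level $k$ upward, move it to $1$, sweep level $k-1$ upward, move level $k$ to $3$, undo the sweep of level $k-1$, and move level $k$ to $4$. By induction this takes $2^{k+2}-4$ flips. Conversely, a flip changes one position by one, so every sweep of level $k$ passes through position $2$ and contains two sweeps of level $k-1$. Hence every walk between the two solutions contains at least $2^{h-k}$ successive sweeps of level $k$, and
\[
2^{h+1}\le\dist\le2^{h+2}.
\]
The formula has size $O(h)$, and the games of Proposition~\ref{prop:reduction} have $n=\Theta(h)$ players. The three parts of the proposition give the three parts of the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:pspace}}

Deciding whether $\dist<\infty$ is PSPACE-hard (Theorem~\ref{thm:GKMP}), so Proposition~\ref{prop:reduction} gives the hardness statement.

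For membership, Theorem~\ref{thm:bridge} reduces the problem to the existence of a bridge. After a block diagonal change of bases, the matrices $A^\gamma$ are rational. When $V=0$, condition \eqref{eq:avoid} says only that $U$ is invertible. A bridge can therefore be continued until each $U_i$ equals $\diag{\pm1,1,\dots,1}$. So a bridge exists exactly when $(0,I)$ is connected to one of these $2^n$ endpoints within the set defined by \eqref{eq:avoid}. That set is homeomorphic to the real algebraic set
\[
\big\{(U,V,(Z^\gamma)_\gamma):\ Z^\gamma(U-A^\gamma V)=I\text{ for all }\gamma\big\},
\]
which is given by polynomially many quadratic equations. Apply Theorem~\ref{thm:Canny} to each endpoint in turn, reusing space. \qed

\medskip
The linearization of \eqref{eq:RD} is the plant $\dot{\hat w}=A^\gamma\hat w+u$, $\dot v=A^\gamma\hat w-v$, with output $A^\gamma\hat w-v$, under an arbitrary decentralized linear controller. Theorem~\ref{thm:pspace} therefore also shows that decentralized simultaneous stabilization of \emph{two} linear plants, by controllers of unrestricted order, is PSPACE-hard.

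\section{The rate of simultaneous learning}\label{sec:rate}

We now show that, with three more games, convergence must be very slow whatever the order of the dynamics. Since time can be rescaled, the rate has to be measured against the fastest mode. For dynamics that learn a family, consider all eigenvalues $\lambda$ of all the closed-loop Jacobians. Let $\rho_{\max}$ be the largest value of $|\lambda|$, and let $\rho_{\min}$ be the smallest value of $-\re\lambda$.

\begin{Theorem}\label{thm:rate}
There are a constant $c>0$ and, for infinitely many $n$, a family of five $n$-player two-action polymatrix games with the following properties. The family is learned by internally stable dynamics \eqref{eq:RD}. All dynamics \eqref{eq:general} that learn it satisfy
\[
\rho_{\min}\le2^{-2^{cn}}\rho_{\max}.
\]
\end{Theorem}

\begin{proof}
Start with the pair of Section~\ref{sec:counter}, with $h\ge2$. For $\gamma=3,4,5$, let $D_\gamma(t)=\prod_k(t_k+\gamma)$, so that $\mathsf P_\gamma=\gamma I$ and $\mathsf Q_\gamma=I$. Define $\tilde A^\gamma$ by \eqref{eq:Y}, and set $A^\gamma=\bdiag{\tilde A^\gamma,A_{\mathrm{MP}}}$. All coordinates of the path in part (b) of Section~\ref{sec:proofprop} are at least $-\frac14$. That path therefore gives a positive staircase bridge for all five games.

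Now take any dynamics that learn the five games, and construct $X(\tau)$ from the first two as in part (c). Let $i$ be the index of the variable $X_{11}$, and let $\hat r=\hat r_i$ be the function in \eqref{eq:rhat}.

\emph{The function $\hat r$ oscillates.} The walk traced by $X(\tau)$ contains $2^{h-2}$ successive sweeps of level $2$. Each contains a flip that leaves position $0$ or $4$ and a later flip that enters position $2$. Level $1$ is at position $0$ during the first of these flips and at position $4$ during the second. So $X_i$ lies on opposite sides of $\frac12$ at the two times. At both times another coordinate equals $\frac12$, so \eqref{eq:low} gives $16X_i^2(1-X_i)^2\le\frac34$, and hence $X_i\notin[\frac13,\frac23]$. As $s$ runs over $[0,\infty]$, the value $\hat r(s)$ therefore crosses the whole interval $[\frac43,\frac53]$ at least $2^{h-2}$ times.

\emph{The function $\hat r$ omits three values.} For $\gamma\ge3$, the matrix $Y_\gamma$ is diagonal with entries $-(t_k^0+\gamma)/(t_k^1+\gamma)$. Thus players $k$ and $k+n_0$ form a separate two-player game. The equation $\hat r(s)=-\gamma$ is equivalent to $1-(Y_\gamma)_{kk}(T_kT_{k+n_0})(s)=0$. By \eqref{eq:char}, applied to this two-player game, every solution is a closed-loop eigenvalue.

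Use the coordinate $\chi=(s-\rho_{\max})/(s+\rho_{\max})$, which sends $[0,\infty]$ to $[-1,1]$. Every closed-loop eigenvalue $\lambda$ has
\[
|\chi(\lambda)|^2=1+\frac{4\rho_{\max}|\re\lambda|}{|\lambda+\rho_{\max}|^2}\ge\varrho^2,\qquad\text{where}\quad\varrho=\sqrt{1+\rho_{\min}/\rho_{\max}}\le\sqrt2 .
\]
So $\hat r$ maps the disc $|\chi|<\varrho$ holomorphically into the Riemann sphere with $-3,-4,-5$ removed.

\emph{Comparison of lengths.} The segment $[-1,1]$ has hyperbolic length
\[
2\log\frac{\varrho+1}{\varrho-1}\le2\log\frac{6\rho_{\max}}{\rho_{\min}}
\]
in this disc. Let $c_1>0$ be the hyperbolic length of $[\frac43,\frac53]$ in the thrice-punctured sphere. It is an absolute constant. The Schwarz--Pick lemma (Appendix~\ref{app:pick}) gives $c_12^{h-2}\le2\log(6\rho_{\max}/\rho_{\min})$. Since $n=\Theta(h)$, the bound follows for large $h$.
\end{proof}

\section{Conclusion}

One payoff-based rule can learn a common mixed-strategy NE of several games exactly when the games admit a bridge, and higher-order replicator dynamics are then sufficient. Parity decides the question for a pair of two-player games and for networks made of disjoint cycles. On general networks, uncertainty between just two wirings can raise the number of auxiliary states from three per player to exponentially many, and it makes learnability PSPACE-complete. With five games, it can force doubly exponentially slow convergence.

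These results concern local exponential stability under smooth time-invariant dynamics, and the hard games may have other equilibria. We do not know whether the same bounds hold for games with a unique NE, or how few games suffice for the rate bound.

\appendix
\section{Background material}

\subsection{Linearization and McMillan degree}\label{app:linear}

A rest point of a continuously differentiable system is locally exponentially stable if and only if its Jacobian is a stability matrix, that is, has all eigenvalues in the open left half-plane \cite[Chapter 4]{Khalil}.

We use the following facts on proper rational matrices \cite[Chapter 6]{Kailath}. The McMillan degree is the dimension of a minimal realization, and it is the sum of the degrees of the poles. The degree of a pole $s_0$ is its algebraic multiplicity as an eigenvalue of a minimal realization. It is unchanged by adding a matrix analytic at $s_0$, or by multiplying by a scalar function that is analytic and non-zero there. If $\binom UV$ is analytic with full column rank at $s_0$ and $\det U\not\equiv0$, then the degree of $VU^{-1}$ at $s_0$ is the order of vanishing of $\det U$ there. If $U(\infty)$ is invertible, the McMillan degree of $VU^{-1}$ is at most that of $\binom UV$.

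\subsection{Connectivity problems}

\begin{Theorem}[\cite{GKMP}]\label{thm:GKMP}
Given a formula in conjunctive normal form with at most three literals per clause, and two of its solutions, it is PSPACE-complete to decide whether they are joined by single-variable flips through solutions.
\end{Theorem}

\begin{Theorem}[\cite{Canny}]\label{thm:Canny}
Given a real algebraic set defined by quadratic equations with rational coefficients, and two rational points in it, one can decide in polynomial space whether the points are joined by a path in the set.
\end{Theorem}

\subsection{The Schwarz--Pick lemma}\label{app:pick}

A domain in the Riemann sphere whose complement has at least three points carries a complete conformal metric of curvature $-1$. On the disc $|\chi|<\varrho$ it is $2\varrho\,|d\chi|/(\varrho^2-|\chi|^2)$. A holomorphic map between two such domains does not increase the length of any curve \cite[Chapter 1]{Ahlfors}.

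\end{document}
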